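# Existence and breakdown of the response-field effective action for stochastic neuronal dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Self-consistent theories of stochastic neuronal dynamics rest on the effective action of the Martin-Siggia-Rose-de Dominicis-Janssen (MSRDJ) formalism. It is the Legendre transform of a nonconvex functional, and whether this transform is well-defined has been an open question. We answer it for finitely many units with additive white noise and a smooth drift with bounded derivatives. On every finite time window the transform is unique and analytic in a tube around vanishing response field. There the vertex expansion converges, and the equation of state is causal and has the same unique solution as its Onsager-Machlup counterpart. Globally there is a sharp threshold. For a connected rate network with couplings $J$, gain $\tanh$ and noise strength $D$, in which every neuron has an outgoing connection, the transform is single-valued if and only if the length of the window satisfies $T\le D/\max_{s\in\{\pm1\}^N}|Js|^2$. An analogous threshold holds for bounded nonlinearities with full Fourier support. In stationary states even the vertex functions can fail to exist. For two neurons with strong mutual inhibition and a suitable common input, the exact memory kernel grows exponentially along a sequence of times, and the exact two-point vertex diverges at a finite scale of the functional renormalization group. This happens although the process mixes exponentially at every scale.

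## I. Introduction

Noise and nonlinearity act together in a neuronal network, so its mean activity does not obey the deterministic equation of motion. Field theory accounts for the difference by an effective action. In the MSRDJ formalism [2–4] this functional depends on the mean activity and on the mean of an auxiliary response field. Its stationary point is the true mean. Its Taylor coefficients, the vertex functions, are the memory kernels of a closed equation for that mean. Its dependence on a regulator defines the functional renormalization group (fRG) [5, 6]. Stapmanns et al. [1] developed these tools for neuronal dynamics.

All of these tools presuppose that the effective action exists. Why should that be in doubt?

In equilibrium statistical mechanics the effective action is the Legendre transform of a convex function. The MSRDJ generating functional is convex in the source $j$ of the activity. The source $\tilde j$ of the response field, however, is an input to the dynamics, and there is no joint convexity. Two pairs of sources might therefore produce the same pair of fields. Perturbation theory does not detect this, because a formal power series can be inverted term by term.

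Reference [1] singles out this question as open. It recalls that Andersen [7] found cases, within the operator formalism, in which the transform cannot be applied. It then carries out the transform in $j$, which yields the Onsager-Machlup (OM) effective action (see also [8]), and treats the transform in $\tilde j$ as a formal step. A diagrammatic argument shows that solutions of the resulting equation of state solve the OM equation. The converse is left open, and convexity in $\tilde j$ is expected to fail in general. The identity of [1] that recovers the OM effective action from the MSRDJ one is conditional on the existence of both.

Related work builds on the same formal footing. Canet, Chaté and Delamotte [6] show that the fRG flow preserves causality. Bode [9] constructs the second Legendre transform. Santra and Krüger [10] express the kernels of a Volterra series for the mean through response functions. We know of no nonperturbative existence result that includes the response field.

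Many-electron theory shows that such questions have consequences. There the Luttinger-Ward functional turned out to be multivalued [11], and irreducible vertices diverge away from any phase transition [12]. The aim of this paper is to construct the MSRDJ effective action, to determine where it is single-valued, and to show that both phenomena have counterparts in ordinary rate networks.

## II. Results

### A. Outline of the paper

Section II B defines the model and Section II C constructs the effective action. Section II D treats the neighborhood of vanishing response field, where vertex functions are evaluated. Section II E gives the threshold for the global transform, and Section II F turns to stationary states and the fRG. Proofs that do not follow a statement directly are in the Appendix.

### B. Stochastic rate equations and their generating functional

We consider
$$
dx=\big[-l\,x+g(x)+h(t)\big]\,dt+\sqrt D\,dB,\qquad x(0)=0,\quad 0\le t\le T. \tag{1}
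$$
Here $x\in\mathbb R^N$, $B$ is a standard Brownian motion, and $l,D>0$. Throughout, $g$ is smooth with bounded derivatives of every positive order. We put $L=\sup\|g'\|$ and $f(x)=-lx+g(x)$. A rate network has $g(x)=J\phi(x)$, with the gain function $\phi$ applied to each component. The input $h$ is the negative of the response source, $h=-\tilde j$. The law of (1) is denoted by $P_h$.

Let $\mathcal H=L^2([0,T];\mathbb R^N)$. For $k\in\mathcal H$ define
$$
X_k=\int_0^T k\cdot(dx+l\,x\,dt),\qquad G_k=\int_0^T k\cdot g(x)\,dt .
$$
The usual source term $\int j\cdot x\,dt$ equals $X_k$ when $-\dot k+lk=j$ and $k(T)=0$. We use $k$ in place of $j$ and let it range over all of $\mathcal H$. Correspondingly, a mean path $x^*$ with $x^*(0)=0$ is represented by $v=\dot x^*+lx^*\in\mathcal H$.

The cumulant-generating functional and the map from sources to fields are
$$
W[k,h]=\ln E_{P_h}e^{X_k},\qquad \mathcal L(k,h)=(v,\tilde x)=(\nabla_kW,\,-\nabla_hW). \tag{2}
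$$
The true mean under the input $h$ is $v_0(h)=h+E_{P_h}g(x)$. The Legendre transform assigns to $(v,\tilde x)$ the value
$$
\langle k,v\rangle-\langle h,\tilde x\rangle-W[k,h], \tag{3}
$$
where $(k,h)$ is a preimage under $\mathcal L$. The question is whether a preimage exists and whether it is unique.

### C. The effective action as a variational problem

The OM effective action of the system with input $h$ is
$$
\Gamma_1[v,h]=\sup_k\big\{\langle k,v\rangle-W[k,h]\big\}.
$$
We define the MSRDJ effective action by
$$
\Gamma[v,\tilde x]=\min_h\big\{\Gamma_1[v,h]-\langle h,\tilde x\rangle\big\}. \tag{4}
$$
With an input included, the identity proposed in [1] reads
$$
\Gamma_1[v,h]=\sup_{\tilde x}\big\{\Gamma[v,\tilde x]+\langle h,\tilde x\rangle\big\}. \tag{5}
$$
The right-hand side is the closed convex envelope of $\Gamma_1[v,\cdot]$, evaluated at $h$.

Girsanov's theorem gives
$$
W[k,h]=\Lambda\Big(k+\frac hD,-\frac hD\Big)-\frac{\|h\|^2}{2D},\qquad \Lambda(\kappa,p)=\ln E_{P_0}e^{X_\kappa+G_p}. \tag{6}
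$$
As $(k,h)$ varies, the probability measure $Q\propto e^{X_k}P_h$ therefore runs through all measures $Q\propto e^{X_\kappa+G_p}P_0$. We call these *tilted*. For a path functional $F$, let
$$
\mathcal E_Q(F)=\min_{c\in\mathbb R,\;k\in\mathcal H}E_Q(F-c-X_k)^2
$$
be the variance that remains after linear regression on the path.

**Lemma 1.** *The map $(k,h)\mapsto(v,h)$ is an analytic diffeomorphism of $\mathcal H^2$, with $\nabla_v\Gamma_1=k$ and $\nabla_h\Gamma_1=\tilde x$. The minimum in (4) is attained, so $\mathcal L$ is onto. With $Q\propto e^{X_k}P_h$,*
$$
\nabla_h^2\Gamma_1[\eta,\eta]=\frac{\|\eta\|^2}{D}-\frac{\mathcal E_Q(G_\eta)}{D^2}, \tag{7}
$$
*and the second term is the quadratic form of a compact operator.*

The preimages of $(v,\tilde x)$ thus correspond to the critical points of the function minimized in (4), and (3) is the critical value. Hence $\Gamma$ is the lowest branch of the Legendre transform.

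### D. Vertex functions and the equation of state

**Theorem 1.** *For every finite $T$ there is an $r>0$, depending only on $D,l,L,T$, with the following properties. If $l>2L$, then $r$ can be chosen independently of $T$.*

1. *Every $(v,\tilde x)$ with $\|\tilde x\|<r$ has exactly one preimage among all sources. On this tube $\Gamma$ is analytic and $\nabla\Gamma=(k,-h)$. The vertex expansion about any point $(v,0)$ converges in the ball of radius $r$.*

2. *For each input $h$, the MSRDJ equations of state $\nabla\Gamma=(0,-h)$ have the single solution $(v_0(h),0)$. The OM equation of state $\nabla_v\Gamma_1=0$ has the single solution $v_0(h)$. Identity (5) holds for $v$ in a neighborhood of $v_0(h)$.*

3. *At $\tilde x=0$ the equation $\nabla_{\tilde x}\Gamma=-h$ is the causal equation*
$$
\dot x^*=-l\,x^*+E\,g(x^*+y)+h, \tag{8}
$$
*where $y$ is determined by the past of $x^*$ through*
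$$
dy=\big[-l\,y+g(x^*+y)-E\,g(x^*+y)\big]dt+\sqrt D\,dB,\qquad y(0)=0 .
$$

No smallness of the noise or the nonlinearity is needed. Part 2 supplies the converse left open in [1]. Part 3 is similar in spirit to the invertibility theorems of time-dependent density functional theory [13], and the equation for $y$ is a diffusion with a prescribed mean of the kind studied in [14].

### E. A sharp threshold for the global transform

From now on $g$ is bounded and not constant. Put
$$
d=\sup_{y,z}|g(y)-g(z)|,\qquad T_c=\frac{4D}{d^2}.
$$
For sharpness we need one of two conditions.

**(N)** $g=J\phi$, where $\phi$ is nondecreasing with limits $\pm1$ and the Fourier transform of $\phi'$ vanishes on no interval. No column of $J$ is zero. The graph that joins $i\ne j$ when $J_{ij}\neq0$ or $J_{ji}\ne0$ is connected.

**(G)** The distributional Fourier transform of $g$ vanishes on no nonempty open subset of $\mathbb R^N$.

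The gains $\tanh$ and $\operatorname{erf}$ are admissible in (N). Every exponentially decaying $g\neq0$ satisfies (G). Under (N),
$$
T_c=\frac{D}{\max_{s\in\{\pm1\}^N}|Js|^2}.
$$

**Theorem 2.** *Let $g$ be bounded and not constant.*

1. *If $T\le T_c$, then $\mathcal L$ is an analytic diffeomorphism of $\mathcal H^2$, and (5) holds for all $v$ and $h$.*

2. *If $T>T_c$ and (N) or (G) holds, there is a nonempty open set of fields, each of which has two preimages with different values of (3). This set contains fields whose sources $j,\tilde j$ are square-integrable functions. Identity (5) fails for some $v$ and $h$.*

*Proof of part 1.* Let $\eta\neq0$. The values of $G_\eta$ lie in an interval of length $d\sqrt T\|\eta\|$, so
$$
\mathcal E_Q(G_\eta)\le\operatorname{Var}_QG_\eta<\tfrac14d^2T\|\eta\|^2\le D\|\eta\|^2 .
$$
The middle inequality is strict because equality would force $G_\eta$ to take exactly two values. This is impossible, since $G_\eta$ is continuous on path space and $Q$ has full support.

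The Hessian (7) is therefore positive definite. It differs from $1/D$ by a compact operator, so it has a bounded inverse. Thus $\Gamma_1[v,\cdot]$ is strictly convex, which gives (5), and the critical point in (4) is unique and analytic in $(v,\tilde x)$. ∎

Part 2 requires sources that almost saturate both inequalities for $\mathcal E_Q(G_\eta)$. Short, strong pulses of the sources act as potentials on the activity. Such potentials can make linear regression useless, and they can split the ensemble evenly between two states at which $g$ differs by almost $d$. Generating potentials by large short controls is a familiar device in bilinear control theory [15].

### F. Stationary states and the functional renormalization group

Let $g$ be bounded and $h$ constant. The process then has a unique invariant law $\pi$, with mean $M(h)$, and approaches it exponentially fast. Let $R(t)$ be the linear response of the mean to an input pulse in this state, and let
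$$
\chi(z)=\int_0^\infty e^{-zt}R(t)\,dt .
$$
Appendix E shows that $R$ decays exponentially and that $\chi(0)=M'(h)$.

The stationary mixed two-point vertex is $-\chi^{-1}$. In the time domain, its nonlocal part is the memory kernel $\Sigma$ defined by
$$
\dot R(t)=\bar A\,R(t)+\int_0^t\Sigma(t-s)R(s)\,ds,\qquad \bar A=E_\pi f'(x). \tag{9}
$$
The flat regulator of [1] replaces $l$ by $l+\lambda$, and the flow runs from $\lambda=\infty$ to $\lambda=0$. The exact flowing vertex at zero frequency is $\lambda-\chi_\lambda(0)^{-1}$, where $\chi_\lambda$ belongs to the regulated system.

If $g$ is a gradient, in particular if $N=1$, the fluctuation-dissipation theorem gives $\chi(z)=\frac2D\int\frac{\mu}{\mu+z}\,C(d\mu)$. Here $C$ is the positive matrix-valued spectral measure of the covariance, carried by $\mu>0$. In that case $\chi(z)$ is invertible for $\operatorname{Re}z\ge0$. This protection is lost already for two mutually inhibiting neurons:
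$$
\begin{aligned}
dx_1&=[-x_1-\beta\tanh x_2+\beta\theta]\,dt+\sqrt D\,dB_1,\\
dx_2&=[-x_2-\beta\tanh x_1+\beta\theta]\,dt+\sqrt D\,dB_2 .
\end{aligned} \tag{10}
$$

**Theorem 3.** *Fix $D>0$. For all sufficiently large $\beta$ there is a nonempty open interval of inputs $\theta\in(\frac12,\frac54)$ for which (10) has the following properties.*

1. *$\det\chi(0)<0$, and the stationary mean does not determine the constant input: other values of $\theta$ produce the same mean.*

2. *$\limsup_{t\to\infty}t^{-1}\ln\|\Sigma(t)\|>0$.*

3. *There is a scale $\lambda_c\in(0,\infty)$ such that the exact flowing vertex diverges as $\lambda\searrow\lambda_c$. The regulated process mixes exponentially, and $\chi_\lambda(0)$ is finite and continuous, for all $\lambda\ge0$.*

The mechanism is simple. At moderate input one neuron suppresses the other, and their mean rates average to zero. At larger input both are active and both are inhibited, so the mean potential drops although the input has increased. In the language of control theory, the mean response is not minimum phase [16].

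Another regulator does not remove the obstruction. Any interpolation along which $\chi(0)$ is continuous, and which starts from a positive determinant, must pass through $\det\chi(0)=0$.

## III. Discussion

We have obtained three results on the existence of the MSRDJ effective action.

First, for the drifts considered here, the objects used in practice exist on every finite time window. Vertex functions at vanishing response field are the Taylor coefficients of an analytic functional, and the effective equation of motion is exact and causal. This concerns the expansion in the fields. It makes no statement about convergence of the loop expansion.

Second, under (N) or (G), the global transform is single-valued precisely up to $T_c$. The threshold does not depend on the leak, so a flat regulator leaves it unchanged. Averaging over the signs $s$ gives $T_c\le D/\sum_{ij}J_{ij}^2$, which is of order $1/N$ for couplings of size $N^{-1/2}$. The sources in our proof of sharpness are large. If sources are restricted in size, uniqueness may persist longer.

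Third, the passage to stationary states can fail outside equilibrium. The singularity comes from a zero of the response, whereas a critical point corresponds to a pole. A divergence of an exact stationary fRG flow therefore need not signal a phase transition. This is consistent with the preservation of causality [6]: the kernel $\Sigma$ is causal, but it does not decay. How a particular truncation behaves near $\lambda_c$ is a separate question.

Our assumptions include the rate networks of [1] with smooth sigmoidal gain. They exclude its quadratic and cubic minimal examples, as well as non-Gaussian noise and spatially continuous fields. We have also not shown that all stationary vertices exist when $\det\chi$ has no zero in the closed right half-plane. That seems the natural next problem.

## IV. Appendix

### A. Elementary estimates

Let $\mathcal V$ be the convex set of integral operators on $\mathcal H$ whose kernels vanish for $t<s$ and satisfy $\|V(t,s)\|\le Le^{(L-l)(t-s)}$. By the Neumann series, the kernel of $(1+V)^{-1}-1$ is bounded by $Le^{(2L-l)(t-s)}$. Hence
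$$
\|(1+V)^{\pm1}\|\le\nu:=1+L\int_0^Te^{(2L-l)t}\,dt\qquad(V\in\mathcal V).
$$
If $l>2L$, then $\nu$ is bounded uniformly in $T$.

Regard the solution of (1) as a function of $B$ and $h$, so that
$$
X_k=\sqrt D\int k\cdot dB+\langle k,h+g(x)\rangle .
$$
Let $\Phi(t,s)$ be the fundamental matrix of $f'(x_t)$. The derivative of $g(x)$ with respect to $h$ is the operator $V_x\in\mathcal V$ with kernel $g'(x_t)\Phi(t,s)$. Therefore $\nabla_hX_k=(1+V_x)^*k$. Averaging with the normalized weight $e^{X_k}$ gives
$$
\tilde x=-(1+V)^*k\quad\text{for some }V\in\mathcal V,\qquad\text{so}\qquad\|k\|\le\nu\|\tilde x\|. \tag{11}
$$
In the same way $v_0'(h)\in1+\mathcal V$. Averaging along a segment yields
$$
\|v_0(h)-v_0(h')\|\ge\|h-h'\|/\nu. \tag{12}
$$

We use Gaussian concentration in the following form [17]. If a functional $F$ changes by at most $c\|\eta\|$ when $\dot B$ is shifted by $\eta\in\mathcal H$, then $Ee^{F-EF}\le e^{c^2/2}$. A shift of $\sqrt D\dot B$ acts like a shift of $h$, so this applies to $X_k$ and $G_k$ with $c=\sqrt D\nu\|k\|$. Consequently $e^\Lambda$ extends to an entire function, $W$ is analytic, and
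$$
W[k,h]\le\langle k,v_0(h)\rangle+\tfrac12D\nu^2\|k\|^2. \tag{13}
$$

Let $\mathbb P$ be the Ornstein-Uhlenbeck law obtained for $g=h=0$. All tilted measures are equivalent to $\mathbb P$. Under $\mathbb P$, the variable $c+X_k$ is Gaussian with second moment $\sigma^2=c^2+D\|k\|^2$. For $\sigma>0$ it satisfies $\mathbb P(|c+X_k|\le\delta\sigma)\le C\delta$ with a universal constant $C$. For a probability measure $Q\ll\mathbb P$, a small enough $\delta$ makes the $Q$-probability of all these events at most $\frac12$. Thus there is an $\alpha>0$ with
$$
E_Q(c+X_k)^2\ge\alpha\,(c^2+\|k\|^2)\qquad\text{for all }c,k. \tag{14}
$$
The constant is uniform over any family of densities bounded in $L^2(\mathbb P)$.

### B. Proof of Lemma 1

The Hessian of $W$ in $k$ is the covariance of $X$ under $Q$. By (14) it is positive with a bounded inverse.

Let $\mathbb P_u$ be the law of (1) with $g=0$ and input $u$. Its relative entropy with respect to $P_h$ is
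$$
\frac1{2D}E_{\mathbb P_u}\|u-h-g(x)\|^2\le C_h(1+\|u\|^2).
$$
Jensen's inequality gives $W[k,h]\ge\langle k,u\rangle-C_h(1+\|u\|^2)$ for every $u$. So $W$ grows at least quadratically in $k$, and the supremum defining $\Gamma_1$ is attained at a unique point. The implicit function theorem gives analyticity and the two gradients.

By (6),
$$
\Gamma_1[v,h]=\frac{\|h\|^2}{2D}-\frac{\langle h,v\rangle}{D}+\sup_\kappa\big\{\langle\kappa,v\rangle-\Lambda(\kappa,-h/D)\big\}. \tag{15}
$$
The Hessian of the last term in $h$ is $-D^{-2}(\Lambda_{pp}-\Lambda_{p\kappa}\Lambda_{\kappa\kappa}^{-1}\Lambda_{\kappa p})$. The quadratic form of this Schur complement is $\mathcal E_Q(G_\eta)$, which proves (7). The form is dominated by the covariance of $g(x)$, which is of trace class.

If $p_n\to p$ weakly, then $G_{p_n}\to G_p$ on every path, with bounded exponential moments. Hence $\Lambda(\kappa,\cdot)$ is weakly sequentially continuous, and (15) is weakly sequentially lower semicontinuous in $h$. By (13),
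$$
\Gamma_1[v,h]\ge\frac{\|v-v_0(h)\|^2}{2D\nu^2},
$$
which grows quadratically in $h$ by (12). The minimum in (4) is therefore attained, and a minimizer satisfies $\nabla_h\Gamma_1=\tilde x$. ∎

### C. Proof of Theorem 1

All constants in this section depend only on $D$ and $\nu$.

Fix a real $h$ and extend the inner product bilinearly to complex $k$ and $\eta$. Girsanov's theorem gives $\exp(W[k,h+\eta]-\langle k,v_0(h)\rangle)=E_{P_h}e^Y$, where
$$
Y=X_k-\langle k,v_0(h)\rangle+D^{-1/2}\int\eta\cdot dB-\frac{\langle\eta,\eta\rangle}{2D}.
$$
By Gaussian concentration, $E|e^Y-1|\le\frac12$ on a complex ball $\|(k,\eta)\|\le\delta_0$. On this ball $W[k,h+\eta]-\langle k,v_0(h)\rangle$ is holomorphic and bounded by $1$. Cauchy's estimates bound the second and third derivatives of $W$ on the ball of radius $\delta_0/2$, uniformly in $h$.

Since $W[0,h]=0$, the Hessian of $W$ at $(0,h)$ has the form
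$$
\begin{pmatrix}C&1+V\\1+V^*&0\end{pmatrix},\qquad V\in\mathcal V,\quad\|C\|\le D\nu^2 .
$$
These block operators form a convex set, and their inverses have norm at most $\nu+D\nu^4$. The Hessian at $(k,h)$ lies within $O(\|k\|)$ of this set.

For small $\delta$, the average of the Hessian along any segment in the slab $\{\|k\|\le\delta\}\times\mathcal H$ is therefore invertible. So $\mathcal L$ is injective on the slab and has an invertible derivative there. By (11), every preimage of a field with $\|\tilde x\|<\delta/\nu$ lies in the slab. Together with Lemma 1, this gives existence, uniqueness and analyticity. Differentiating (3) gives $\nabla\Gamma=(k,-h)$.

The preimage of $(v,0)$ has $k=0$. At that point the second derivative of $\mathcal L$ and the inverse of its first derivative are uniformly bounded. The contraction proof of the inverse function theorem then yields a holomorphic inverse on a complex ball of uniform radius around $(v,0)$. Thus $\Gamma$ is holomorphic on that ball. Decreasing $r$ if necessary proves part 1.

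The OM equation of state says $k=0$, that is, $v=v_0(h)$. By part 1, $(v_0(h),0)$ solves the MSRDJ equations. Conversely, suppose $\Gamma$ is differentiable at $(v,\tilde x)$ with gradient $(0,-h)$, and let $h'$ be a minimizer in (4). The function $\Gamma_1[\cdot,h']-\langle h',\cdot\rangle$ touches $\Gamma$ from above at this point, so their gradients agree. This gives $h'=h$ and $k=0$. Hence $v=v_0(h)$, and $\tilde x=0$ by (11).

For $v$ near $v_0(h)$, the field $\tilde x=\nabla_h\Gamma_1[v,h]$ has norm less than $r$. Then $h$ is the only critical point in (4), so it is the minimizer, and the supremum in (5) is attained at this $\tilde x$ with equality. This proves part 2.

At $\tilde x=0$ the equation of state says $v=v_0(h)$, which is (8) with $y=x-x^*$. Subtracting (8) from (1) gives the equation for $y$. Its coefficients are Lipschitz in the state and in the law, so it has a unique solution, which up to time $t$ depends only on $x^*$ up to time $t$. ∎

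### D. Proof of Theorem 2, part 2

Assume (N) or (G). Steps 1–4 show that $T\le T_c$ if every tilted measure satisfies
$$
\mathcal E_Q(G_\eta)\le D\|\eta\|^2\qquad\text{for all }\eta\in\mathcal H. \tag{16}
$$
Step 5 draws the conclusion.

**Step 1: passing to limits.** Suppose that $dQ_n/d\mathbb P\to dQ/d\mathbb P$ in $L^2(\mathbb P)$ and that bounded functionals $F_n$ converge uniformly to $F$. Then
$$
\mathcal E_Q(F)\le\liminf_n\mathcal E_{Q_n}(F_n).
$$
Indeed, the optimal coefficients $(c_n,k_n)$ are bounded by (14). So $F_n-c_n-X_{k_n}$ is bounded in $L^4(\mathbb P)$, and replacing $Q_n$ by $Q$ and $F_n$ by $F$ changes its second moment by $o(1)$.

**Step 2: sources generate potentials.** Let $C_2$ be the Banach space of continuous functions $U=o(|y|^2)$ on $\mathbb R^N$, with norm $\sup|U|/(1+|y|^2)$. Let $\mathcal U$ be the closed span in $C_2$ of all translates of the components of $g$. Let $\mathcal Q$ consist of the probability measures
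$$
Q\propto\exp\Big(\sum_{m=1}^nU_m(x_{t_m})\Big)P_0,\qquad U_m\in\mathcal U,\quad t_m\in(0,T].
$$
We claim that (16) holds on $\mathcal Q$.

First let $U_m(y)=p_m\cdot g(y+a_m)$, allowing repeated times. Choose disjoint intervals $I_m\subset(0,T]$ of length $\epsilon$ within distance $O(\epsilon)$ of $t_m$. Choose a piecewise linear path $a$ with $a(0)=0$ that equals $a_m$ on $I_m$, is bounded uniformly in $\epsilon$, and vanishes outside a set of measure $O(\epsilon)$. Put
$$
h=\dot a+la,\qquad p=\epsilon^{-1}\sum_mp_m1_{I_m}.
$$
The measure proportional to $e^{G_p}P_h$ is tilted. Under it, the law of $y=x-a$ has a density with respect to $\mathbb P$ proportional to
$$
\exp\Big(\int p\cdot g(y+a)\,dt+\frac1D\int g(y+a)\cdot(dy+ly\,dt)-\frac1{2D}\int|g(y+a)|^2dt\Big).
$$
As $\epsilon\to0$ this converges in probability. It is bounded in every $L^q(\mathbb P)$, $q<\infty$, because $g$ is bounded. The normalized densities therefore converge in $L^2(\mathbb P)$ to that of $Q$. Moreover, $X_k(x)-X_k(y)$ is constant and $G_\eta(x)-G_\eta(y)\to0$ uniformly. Step 1 gives (16) for $Q$.

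Convergence of the potentials in $C_2$ also implies convergence of the densities in $L^2(\mathbb P)$, since the $x_{t_m}$ are Gaussian under $\mathbb P$. A second use of Step 1 proves the claim.

We now identify $\mathcal U$. The dual of $C_2$ consists of the finite signed measures with finite second moment. Wiener's theorem [18] states that if $w\in L^\infty$, $u\in L^1$ and $w*u=0$, then $\hat u$ vanishes on the support of $\hat w$. After convolution with a Gaussian, the same holds for a finite measure in place of $u$. Under (G), a measure that annihilates $\mathcal U$ must therefore vanish, and $\mathcal U=C_2$.

Under (N), each index $i$ has some $J_{ji}\ne0$. Difference quotients of translates of $g_j$ in the direction $i$ show that $\phi'(y_i+a)\in\mathcal U$ for all $a$. The same duality argument in one dimension shows that $\mathcal U$ contains every continuous function of $y_i$ alone that is $o(y_i^2)$.

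**Step 3: removing the regression.** We show that every $Q\in\mathcal Q$ satisfies
$$
\operatorname{Var}_QG_\eta\le D\|\eta\|^2. \tag{17}
$$

The density of $Q$ with respect to $\mathbb P$ and its reciprocal lie in every $L^q(\mathbb P)$, $q<\infty$. Put $\Lambda_Q(k)=\ln E_Qe^{X_k}$. Hölder's inequality gives, for every $q>1$,
$$
\frac{D}{2q}\|k\|^2-C_q\le\Lambda_Q(k)\le\frac{qD}{2}\|k\|^2+C_q .
$$
Convexity gives $\langle\nabla\Lambda_Q(k),u\rangle\le\Lambda_Q(k+u)-\Lambda_Q(k)$. Applying this for all $u$ with $\|u\|=\delta\|k\|$, and then letting $\delta\to0$, we obtain
$$
\nabla\Lambda_Q(k)=Dk+o(\|k\|)\qquad(\|k\|\to\infty). \tag{18}
$$

Each coordinate $x_i(t)$ equals $X_e$, where $e(s)=e^{-l(t-s)}1_{s<t}\,\mathbf e_i$. Enumerate these functions for rational $t\in(0,T]$ as $e_1,e_2,\dots$. Their span is dense in $\mathcal H$.

Fix $n\ge2$. Starting from $Q^0=Q$, define for $m=1,\dots,n$
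$$
S^m\propto e^{\theta_mX_{e_m}}Q^{m-1},\qquad Q^m=(1-\theta_m^{-1})\,Q^{m-1}+\theta_m^{-1}S^m .
$$
By Step 2 we have $Q^m\in\mathcal Q$, since $\ln(A+Be^{\theta y_i})$ has linear growth for $A,B>0$. By (18) we can choose $\theta_m\ge n^2$ so large that
$$
\|\nabla\Lambda_{Q^{m-1}}(\theta_me_m)-D\theta_me_m\|\le\theta_m/n. \tag{19}
$$
The final measure satisfies $Q^n\ge(1-1/n)Q$ and $Q^n\ge S^m/(2\theta_m)$ for all $m\le n$.

By (16) there are $c_n,k_n$ with $E_{Q^n}(G_\eta-c_n-X_{k_n})^2\le D\|\eta\|^2$. The first lower bound on $Q^n$ gives
$$
E_Q(G_\eta-c_n-X_{k_n})^2\le\frac{D\|\eta\|^2}{1-1/n}, \tag{20}
$$
so $(c_n,k_n)$ is bounded by (14). The second gives $|E_{S^m}X_{k_n}|\le C\sqrt{\theta_m}$, with $C$ independent of $m$ and $n$.

Since $E_{S^m}X_k=\langle k,\nabla\Lambda_{Q^{m-1}}(\theta_me_m)\rangle$, it follows from (19) that $|\langle k_n,e_m\rangle|\le C'/n$ for $m\le n$. Hence $k_n\to0$ weakly, and $\operatorname{Cov}_Q(G_\eta,X_{k_n})\to0$. Now (17) follows from (20) and
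$$
\operatorname{Var}_QG_\eta\le\operatorname{Var}_Q(G_\eta-X_{k_n})+2\operatorname{Cov}_Q(G_\eta,X_{k_n}).
$$

**Step 4: splitting the ensemble.** Inequality (17) is preserved under weak limits of measures, because $G_\eta$ is bounded and continuous.

Let $\mathsf p_\Delta(y,z)$ be the transition density of (1) with $h=0$, and let $\mathsf q_\Delta(u)=(2\pi D\Delta)^{-1/2}e^{-u^2/(2D\Delta)}$. We use the following classical facts [19]. The density $\mathsf p_\Delta$ is positive and continuous, and the bridges of the diffusion depend weakly continuously on their endpoints. As $\Delta\to0$ with $y,z$ fixed, the bridge concentrates on the segment $[y,z]$, and
$$
\frac{\mathsf p_\Delta(y,z)}{\prod_i\mathsf q_\Delta(z_i-y_i)}\longrightarrow\exp\Big(\frac1D\int_{[y,z]}f(u)\cdot du\Big). \tag{21}
$$
In our setting they follow from Girsanov's formula. The ratio in (21) is the expectation of $\exp(\frac1D\int f\cdot dx-\frac1{2D}\int|f|^2dt)$ over the Brownian bridge $x(\Delta s)=y+s(z-y)+\sqrt{D\Delta}\,\xi_s$. The leak contributes a deterministic term to the stochastic integral, and the boundedness of $g$ gives uniform integrability.

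Let $w_1,\dots,w_n$ be nonzero positive measures with finite support, of product form in case (N), and let $n\Delta\le T$. Define a *pinned* measure as follows. The values $z_m=x_{m\Delta}$ have joint weight $\prod_mw_m(z_m)\mathsf p_\Delta(z_{m-1},z_m)$, with $z_0=0$. The rest of the path has its conditional law under $P_0$.

This measure is a weak limit of members of $\mathcal Q$. To see this, take $e^{U_m}$ to be a mollification of $w_m$ plus a small constant, factor by factor in case (N). Remove first the constant and then the mollification. Thus (17) holds for pinned measures.

*Case (G).* Choose $z^+,z^-$ with $g(z^+)\ne g(z^-)$ and let $\Delta=T/n$. Support each $w_m$ on these two points, with
$$
w_1(z^\pm)=\frac1{\mathsf p_\Delta(0,z^\pm)},\qquad w_m(z^\pm)=\frac1{\mathsf p_\Delta(z^\pm,z^\pm)}\quad(m\ge2).
$$
Both constant sequences have weight one. By (21), each switch costs a factor at most $e^{-cn}$ for large $n$, with $c>0$. The total weight of all other sequences therefore tends to zero.

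Let $\eta$ be the constant unit vector along $g(z^+)-g(z^-)$. Then $G_\eta$ converges in law to the two values $T\eta\cdot g(z^\pm)$ with equal probabilities. Inequality (17) gives $T|g(z^+)-g(z^-)|^2\le4D$. Taking the supremum over $z^\pm$ yields $T\le T_c$.

*Case (N).* Let $s\in\{\pm1\}^N$ maximize $|Js|$, and let $b$ be large. We first steer the ensemble to the two points $\pm bs$.

Take a closed polygon $u(1),\dots,u(n)$ that starts and ends at $(b,\dots,b)$, stays in $(-b+2,\infty)^N$, and has steps of length at most one. Put
$$
w_1=\bigotimes_i\big(e^{\vartheta_i}\delta_b+e^{-\vartheta_i}\delta_{-b}\big),\qquad
w_m=\bigotimes_i\Big(\frac{\delta_{u_i(m)}}{\mathsf q_\Delta(u_i(m)-u_i(m-1))}+\frac{\delta_{-b}}{\mathsf q_\Delta(0)}\Big)\quad(m\ge2).
$$
Neuron $i$ can follow the upper track $u_i(m)$, labeled $\sigma_i=+1$, or stay at $-b$, labeled $\sigma_i=-1$. Along a track the Gaussian factors cancel against the weights. A change of track costs a factor at most $e^{-3/(2D\Delta)}$.

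By (21), as $\Delta\to0$ the final position is $b\sigma$ with probability proportional to $\exp(\vartheta\cdot\sigma+K(\sigma))$. Here $DK(\sigma)$ is the integral of $f\cdot du$ along the polygon that the configuration $\sigma$ follows from the origin.

Let $\{i,j\}$ be an edge of the graph, and let the upper track run through a loop that moves only the coordinates $i$ and $j$. Exact differentials drop out. The loop contributes
$$
c_{ij}=\frac1D\oint\big[J_{ij}\phi(u_j)\,du_i+J_{ji}\phi(u_i)\,du_j\big]
$$
to $K(\sigma)$ if $\sigma_i=\sigma_j=1$, and nothing otherwise. The curl $J_{ji}\phi'(u_i)-J_{ij}\phi'(u_j)$ does not vanish identically on $(-b+2,\infty)^2$, because $\phi'$ is not constant on $(-b+2,\infty)$ for large $b$. We can therefore choose the loop so that $c_{ij}\neq0$.

Running through each loop $n_{ij}\in\mathbb Z$ times gives
$$
K(\sigma)=K_0(\sigma)+\frac14\sum_{\{i,j\}}n_{ij}c_{ij}(1+\sigma_i)(1+\sigma_j),
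$$
where $K_0$ comes from the first step. Choose $\vartheta=\vartheta'+\vartheta''$, where $\vartheta''$ cancels the linear terms of the sum and $\vartheta'$ makes $K_0+\vartheta'\cdot\sigma$ equal at $\sigma=\pm s$. Now let $n_{ij}c_{ij}s_is_j\to+\infty$ on every edge. Since the graph is connected, the law of $\sigma$ tends to the uniform law on $\{s,-s\}$.

For any $\epsilon\in(0,T)$ we can choose $\Delta$ last, so that $n\Delta<\epsilon$. After the last pin the process evolves freely:
$$
x_t=e^{-l(t-n\Delta)}b\sigma+O(1),
$$
with a remainder that is bounded in probability uniformly in $b$. As $b\to\infty$, $g(x_t)$ therefore tends to $J\sigma$ in probability for $t\in[\epsilon,T]$. Inequality (17) with $\eta=1_{[\epsilon,T]}Js/|Js|$ gives $(T-\epsilon)|Js|^2\le D$. Hence $T\le T_c$.

**Step 5: two branches.** Let $T>T_c$. By Steps 1–4, some tilted measure violates (16). By (7), the Hessian $\nabla_h^2\Gamma_1$ then has a negative direction at some $(v,h)$. So $\Gamma_1[v,\cdot]$ is not convex, and (5) fails at some input.

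Join $h$ by a segment to $v_0^{-1}(v)$, where the Hessian is invertible by Theorem 1. Along the segment the Hessian is analytic and differs from $1/D$ by a compact operator. By the analytic Fredholm theorem [20], such a family is invertible outside a discrete set if it is invertible at one point. After moving $h$ slightly, the Hessian is therefore invertible and still has a negative direction.

Now $\mathcal L$ maps a neighborhood of the corresponding sources onto an open set of fields. Each of these fields has a critical point in (4) that is not a local minimum, and it also has a global minimizer. Their critical values differ.

The open set contains smooth fields with $\tilde x(T)=0$. The kernel $V(t,s)$ in (11) is Lipschitz in $s$ for $s\le t$. For such fields, $k=-\tilde x-V^*k$ therefore has a square-integrable derivative and vanishes at $T$. Thus $j=-\dot k+lk\in\mathcal H$ on both branches. ∎

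### E. Stationary linear response

Let $g$ be bounded and $h$ constant, and let $\mathcal A_h$ be the generator of (1). The function $1+|y|^2$ is a Lyapunov function, and the transition densities are positive and continuous. Harris' theorem [21] therefore gives a unique invariant law $\pi$ and exponential mixing, with
$$
|E_yx_t-M(h)|\le C(1+|y|^2)e^{-\gamma t}.
$$
The constants are locally uniform in $(l,h)$. A stationary solution is a stationary Ornstein-Uhlenbeck process plus a bounded term, so $\pi$ has Gaussian tails. By tightness and uniqueness, $\pi$ depends weakly continuously on $(l,h)$.

The Bismut-Elworthy-Li formula [22] gives $|\nabla_yE_y\varphi(x_1)|\le C\,(E_y\varphi(x_1)^2)^{1/2}$. Applied over the first unit of time, it yields $\|\nabla_yE_yx_t\|\le C(1+|y|^2)e^{-\gamma t}$. Hence
$$
R(t)=\int\nabla_yE_yx_t\,\pi(dy)=E_\pi\Phi(t,0)
$$
decays exponentially, and $\chi(0)$ is continuous in $(l,h)$.

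The function $u(y)=\int_0^\infty(E_yx_t-M(h))\,dt$ solves $\mathcal A_hu=M(h)-y$. Integrating $\mathcal A_{h'}u$ against the invariant law $\pi'$ for the input $h'$ gives
$$
M(h')-M(h)=E_{\pi'}[\nabla u]\,(h'-h).
$$
Letting $h'\to h$ shows that $M'(h)=\chi(0)$.

Finally, Itô's formula shows that $R$ is twice continuously differentiable, with $R(0)=1$ and $\dot R(0)=\bar A$. The derivative of (9) is the Volterra equation $\Sigma+\Sigma*\dot R=\ddot R-\bar A\dot R$. So (9) has a unique continuous solution $\Sigma$.

### F. Proof of Theorem 3

The system (10) is symmetric under exchange of the two neurons. Hence $\chi(z)$ has the eigenvectors $(1,\pm1)$, with eigenvalues $\chi_\pm(z)$. Put
$$
m(\theta)=E_\pi x_1/\beta=\theta-E_\pi\tanh x_2 .
$$
By Appendix E, $m$ is continuously differentiable and $m'(\theta)=\chi_+(0)$. We compare two inputs as $\beta\to\infty$.

**The input $\theta=\frac54$.** In the stationary state, each $x_i$ is at least $\beta/4$ plus an Ornstein-Uhlenbeck process that does not depend on $\beta$. So $E_\pi\tanh x_2\to1$ and $m(\frac54)\to\frac14$.

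**The input $\theta=\frac12$.** We first show that compact sets lose their mass. The difference $u=x_1-x_2$ has drift $-u+\beta(\tanh x_1-\tanh x_2)$ and noise strength $2D$. Let $\epsilon=\beta^{-1/2}$ and define $\psi$ by
$$
\psi'(u)=\frac{\tanh(u/\epsilon)}{\sqrt{1+u^2}} .
$$
Stationarity of $E_\pi\psi(u)$ gives
$$
E_\pi\Big[\beta\,\psi'(u)(\tanh x_1-\tanh x_2)+\frac{D\operatorname{sech}^2(u/\epsilon)}{\epsilon\sqrt{1+u^2}}\Big]\le1+D .
$$
Both terms are nonnegative. On a fixed compact set $\mathcal K$, the first is at least $c\beta^{1/2}$ where $|u|>\epsilon$, and the second is at least $c\beta^{1/2}$ where $|u|\le\epsilon$. Hence $\pi(\mathcal K)\to0$.

Next let $\mu=-\ln(e^{-x_1}+e^{-x_2})$, which lies between $\min_ix_i-\ln2$ and $\min_ix_i$. Its gradient $w$ is a probability vector, and its Hessian is bounded. Fix $b>0$. Take a smooth $\zeta$ with $0\le\zeta'\le1$, such that $\zeta'=0$ below $-b-1$ and $\zeta'=1$ above $-b$. Where $\zeta'(\mu)\ne0$, both $x_i$ exceed $-b-1$. Therefore
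$$
\mathcal A_h\zeta(\mu)\le\beta\,\zeta'(\mu)\Big[\tfrac12-w_1\tanh x_2-w_2\tanh x_1\Big]+C,
$$
with $C$ independent of $\beta$.

Since $\tanh y\ge1-e^{-y}$, the bracket is at most $-\frac12+2/(e^{x_1}+e^{x_2})$. On the support of $\zeta'(\mu)$ it is thus at most $-\frac14$ outside the compact set
$$
\mathcal K=\{x_1,x_2\ge-b-1,\ e^{x_1}+e^{x_2}\le8\}.
$$
It is at most $\frac32$ everywhere. Stationarity now gives
$$
\pi(\mu\ge-b)\le7\pi(\mathcal K)+4C/\beta\to0 .
$$
So $\min_ix_i\to-\infty$ in probability. By symmetry,
$$
2E_\pi\tanh x_2\le1+E_\pi\tanh(\min_ix_i)\to0,
$$
and therefore $\liminf m(\frac12)\ge\frac12$.

**Part 1.** For large $\beta$ we have $m(\frac12)>m(\frac54)$. Hence $\chi_+(0)=m'(\theta)<0$ on an open subinterval of $(\frac12,\frac54)$. Because $|m(\theta)-\theta|\le1$, each value taken on that interval is also taken at a smaller and at a larger input.

Reversing the sign of the second coordinate turns $f'$ into a matrix with nonnegative off-diagonal entries. So $\Phi_{11}>0$ and $\Phi_{12}\le0$, which gives $\chi_-(0)>0$. Thus $\det\chi(0)<0$.

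**Part 2.** Since $z\chi_+(z)\to1$ as $z\to+\infty$, there is a $z_0>0$ with $\chi_+(z_0)=0$. Suppose that $\Sigma(t)=O(e^{at})$ for some $0<a<z_0$. The Laplace transform of (9) at $z_0$ then gives
$$
\big(z_0-\bar A-\hat\Sigma(z_0)\big)\chi(z_0)=1,
$$
which is impossible because $\chi(z_0)$ is singular. So $\limsup_{t\to\infty} t^{-1}\ln\|\Sigma(t)\|\ge z_0$.

**Part 3.** With leak $l=1+\lambda$ we have $\|\Phi(t,0)-e^{-lt}\|\le e^{-lt}(e^{\beta t}-1)$. For $l>2\beta$ this gives
$$
\chi_{\lambda,+}(0)\ge\frac2l-\frac1{l-\beta}>0 .
$$
By Appendix E, the process mixes exponentially and $\chi_\lambda(0)$ is continuous for all $\lambda\ge0$. Since $\chi_{\lambda,+}(0)$ is negative at $\lambda=0$, it has a largest zero $\lambda_c>0$. The eigenvalue $\lambda-1/\chi_{\lambda,+}(0)$ of the flowing vertex diverges as $\lambda\searrow\lambda_c$. ∎
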